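# When Derivative Based Preprocessing of Sampled Curves Is Indispensable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline derivatives of sampled curves, completed by boundary conditions, have the same Bayes risk as the raw samples, yet they often give better classifiers. For $n$ curves on a uniform grid, this paper characterizes the invertible linear preprocessings from which every consistent inner product classifier gains a non-vanishing amount on some distribution. They are those which, for infinitely many $n$, damp a number of directions proportional to $n$ by a fixed power of $n$. Consistency refers here to continuous curves with an integrable norm, and the distribution may depend on $n$.

## 1 Introduction

Spectra and other sampled curves are routinely differentiated before they are classified [7]. Rossi and Villa [13] showed that this is safe. Working on the $m$-th derivative of a smoothing spline, together with $m$ boundary conditions, amounts to multiplying the sampled curves by an invertible matrix. The Bayes risk is therefore unchanged, and any consistent multivariate method reaches the functional Bayes risk when first the number $n$ of curves, then the number $d$ of sampling points, tends to infinity. As their later paper [14] observes, the same argument makes derivatives asymptotically useless. It leaves open whether the gains seen in practice are a weakness of particular algorithms, which a better algorithm could remove.

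Earlier results do not settle this. In functional classification, they concern consistency [2], the effect of smoothing on specific classifiers [4], or the grid size needed for minimax rates [18]. Consistent methods unaffected by linear changes of variables are known in fixed dimension [3]. Closest to our question are the lower bounds for rotation invariant algorithms [10, 12] and for kernel methods [9]. They exhibit hard distributions, but do not say when a given preprocessing must help.

This paper lets $n$ and $d$ grow together on a uniform grid and, as in [14], considers classifiers based on inner products. We call a preprocessing *dispensable* if some such classifier is consistent for all integrable continuous curves and gains asymptotically nothing from the preprocessing, uniformly over all distributions. The main result (Theorem 1) is an exact criterion:

> Invertible matrices $Q_n$ are dispensable if and only if, for every $\varepsilon>0$, only $o(n)$ singular values of $Q_n$ are smaller than $n^{-\varepsilon}\|Q_n\|$.

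The criterion and its proof give several sharp thresholds.

- With smoothing parameter $\lambda\asymp d^{-2m/(2m+1)}$, the rate appearing in [13], spline derivatives are dispensable exactly when $d=o(n)$. For interpolating splines, the condition is $d\le n^{1+o(1)}$ (Corollary 1).
- A consistent classifier can ignore *all* invertible linear preprocessings exactly when $d=o(n)$. The obstruction applies to every non-trivial labelling of every centered Gaussian process with non-singular sampled covariances (Theorem 2).
- For weighted votes, such as nearest neighbors and kernel ridge regression, and curves with an exponential moment, the threshold for spline derivatives drops to $d=n^{o(1)}$ (Theorem 3).

Section 2 gives the setting and Section 3 computes the spectrum of spline differentiation. Section 4 constructs classifiers that do not need a preprocessing, Section 5 proves the lower bounds, and Section 6 combines them.

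## 2 Setup and notation

A *problem* is a random pair $(X,Y)$ in $C[0,1]\times\{-1,1\}$. Its regression function is $\eta=\mathbb E(Y|X)$ and its Bayes risk is $L^*=(1-\mathbb E|\eta|)/2$. We fix an integer $m\ge1$. A problem is *smooth Gaussian* if $X$ is a centered Gaussian process with $C^m$ paths. The following assumption holds throughout.

**Assumption 1.** *With $n$ training curves, the grid is $\tau=(l/d)_{l=1}^d$, where $d=d_n\to\infty$.*

We write $x^\tau\in\mathbb R^d$ for the sampled curve, $P_n$ for the law of $(X^\tau,Y)$, and $|\cdot|$ for the Euclidean norm.

A *rule* is a sequence of Borel maps $\psi_n:(\mathbb R^d\times\{-1,1\})^n\times\mathbb R^d\to[-1,1]$. It predicts the label $1$ with probability $(1+\psi_n)/2$. Put $\nu=n+1$. Given $\nu$ independent pairs of law $P$, the last one being the test pair, the risk is
$$R_n(P)=\tfrac12\big(1-\mathbb E(Y_\nu\psi_n)\big).$$
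The rule is *consistent for a problem* if $R_n(P_n)\to L^*$. It is **consistent** if this holds whenever $\mathbb E\|X\|_\infty<\infty$.

An **inner product rule** is unchanged when all its inputs are multiplied by the same orthogonal matrix. Equivalently, it sees them through their Gram matrix. Nearest neighbors and Support Vector Machines with the usual kernels are of this type. So are perceptrons trained by gradient descent from an isotropic initialization. An **invariant rule** is unchanged under every invertible matrix.

If $(U,Y)$ has law $P$, let $QP$ be the law of $(QU,Y)$. The **gain** of a rule from invertible $d\times d$ matrices $Q_n$ is
$$\Gamma_n=\sup_P\big(R_n(P)-R_n(Q_nP)\big),$$
where $P$ ranges over all laws on $\mathbb R^d\times\{-1,1\}$. By interpolation, each such law comes from sampling a smooth random curve. The law has to be allowed to depend on $n$, since on a fixed integrable problem a consistent rule has nothing left to gain in the limit.

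The sequence $(Q_n)$ is **dispensable** if $\Gamma_n\to0$ for some consistent inner product rule. With $q_1\ge\dots\ge q_d$ the singular values of $Q_n$, the number of *damped directions* is
$$\Delta_n(\varepsilon)=\#\{j:q_j<n^{-\varepsilon}q_1\}.$$

The proof of the criterion has two parts. When few directions are damped, we build a long ladder of models in which undoing $Q_n$ costs one step, and we pick a step at random. When many are damped, we build a fixed problem that a bounded number of applications of $Q_n^{-1}$, combined with rotations, makes impossible to learn. One of these applications must then increase the risk.

## 3 Smoothing splines and damped directions

Let $d>m$ and $\lambda=\lambda_n\in[0,1]$. For $u\in\mathbb R^d$, the smoothing spline $\hat u$ minimizes
$$\frac1d\sum_{l=1}^d\big(u_l-h(l/d)\big)^2+\lambda\int_0^1(h^{(m)})^2$$
over the Sobolev space $\mathcal H^m$. For $\lambda=0$ it is the natural interpolating spline. Fix continuous linear forms $B^1,\dots,B^m$ on $\mathcal H^m$ that separate the polynomials of degree less than $m$. Following [13], the **spline derivative** is any square matrix $Q_n$ with
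$$|Q_nu|^2=\int_0^1(\hat u^{(m)})^2+\sum_{j=1}^m(B^j\hat u)^2.\tag{1}$$
It is invertible. Put $J=\min(d,\lambda^{-1/(2m)})$, with $J=d$ if $\lambda=0$, and
$$K_n(\delta)=\#\{1\le j\le d:\ j<Jn^{-\delta}\text{ or }j>Jn^{\delta}\}.$$

**Lemma 1.** *If $0<\delta<\varepsilon/m<\delta'$, then for large $n$ the spline derivative satisfies*
$$K_n(\delta')-m\le\Delta_n(\varepsilon)\le K_n(\delta)+m.$$

*Proof.* Define the symmetric matrix $\Omega$ by $v^T\Omega v=\min\{\int(h^{(m)})^2:h^\tau=v\}$. By a theorem of Utreras [15], the eigenvalues of $d\Omega$ satisfy $\rho_1=\dots=\rho_m=0$ and $\rho_j\asymp j^{2m}$ for $m<j\le d$, with constants independent of $d$.

As $\hat u^\tau=(I+\lambda d\Omega)^{-1}u$, the integral in (1) is a quadratic form with eigenvalues $d^{-1}\rho_j(1+\lambda\rho_j)^{-2}$. For $j>m$, these are of order
$$d^{-1}J^{2m}\min(j/J,J/j)^{2m},\tag{2}$$
and the largest is of order $J^{2m}/d$.

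Taylor's formula gives $\|h\|^2_{\mathcal H^m}\le C\big(|h^\tau|^2/d+\int(h^{(m)})^2\big)$, because on polynomials of degree less than $m$ the norms $|h^\tau|/\sqrt d$ are uniformly equivalent. Since $|\hat u^\tau|\le|u|$ and $J\ge1$, the boundary term in (1) is at most $CJ^{2m}|u|^2/d$. Hence $q_1^2\asymp J^{2m}/d$.

By (2), for large $n$ the integral has between $K_n(\delta')$ and $K_n(\delta)+m$ eigenvalues below $n^{-2\varepsilon}q_1^2$. The boundary term is non-negative and has rank at most $m$, so it lowers this count by at most $m$. ∎

## 4 Doing without a preprocessing

### 4.1 Exponential weights

To compare two risks, we need a rule whose risk is known from both sides. Exponential weights on a transductive model, a standard device [5], provide one.

**Lemma 2.** *Let $\mathcal C(x_1,\dots,x_\nu)\subset\{-1,1\}^\nu$ be non-empty, Borel in the inputs and equivariant under their permutations. Assume $\log\#\mathcal C\le\nu\beta^2$, with $\beta>0$, and put*
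$$e(P)=\mathbb E\min_{c\in\mathcal C}\frac1\nu\#\{i:c_i\ne Y_i\}.$$
*There is a rule that sees the inputs only through $\mathcal C$ and satisfies $e(P)\le R_n(P)\le e(P)+\beta$ for every $P$.*

*Proof.* For $y\in\mathbb R^\nu$, let $\bar c(y)$ be the mean of $c$ under the law on $\mathcal C$ proportional to $e^{\beta\langle y,c\rangle}$. Put $\psi_n=\bar c_\nu(Y_1,\dots,Y_n,0)$ and $\mathbf Y=(Y_1,\dots,Y_\nu)$. As $\partial\bar c_\nu/\partial y_\nu=\beta\operatorname{Var}(c_\nu)\in[0,\beta]$,
$$0\le Y_\nu\bar c_\nu(\mathbf Y)-Y_\nu\psi_n\le\beta.$$
By exchangeability, $\mathbb E\,Y_\nu\bar c_\nu(\mathbf Y)=\mathbb E\langle\mathbf Y,\bar c(\mathbf Y)\rangle/\nu$. Moreover, $\log\sum_ce^{\beta\langle y,c\rangle}$ equals $\beta\langle y,\bar c(y)\rangle$ plus an entropy, which is at most $\nu\beta^2$. Therefore
$$0\le\max_{c\in\mathcal C}\langle y,c\rangle-\langle y,\bar c(y)\rangle\le\nu\beta.$$
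So $\mathbb E(Y_\nu\psi_n)$ lies between $1-2e(P)-2\beta$ and $1-2e(P)$. ∎

### 4.2 Margins modulo a subspace

Let $\mathbf x=(x_1,\dots,x_\nu)$, let $a\ge0$ be an integer and let $b\ge1$. Define $\mathcal F_{a,b}(\mathbf x)$ as the set of $c\in\{-1,1\}^\nu$ for which there are $w\in\mathbb R^d$, $w_0\in\mathbb R$, a subspace $E$ of dimension at most $a$, and a set $I$ of at least $\nu-a$ indices, such that
$$c_i(\langle w,x_i\rangle+w_0)\ge1\quad\text{and}\quad|w|\operatorname{dist}(x_i,E)\le b\qquad(i\in I).\tag{3}$$
This condition is semi-algebraic in $\mathbf x$, hence Borel. It is unchanged by orthogonal maps.

**Lemma 3.**

1. *If $Q$ is invertible and has at most $f$ singular values below $\|Q\|/W$, where $W\ge1$, then $\mathcal F_{a,b}(Q\mathbf x)\subset\mathcal F_{a+f,Wb}(\mathbf x)$.*
2. *If $a+2\le\nu$, then, whatever $d$ and $\mathbf x$,*
$$\log\#\mathcal F_{a,b}(\mathbf x)\le2(a+2)\log\frac{2e\nu}{a+2}+4b^2\log(2\nu+1).$$

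*Proof.* 1. Let $w,w_0,E,I$ satisfy (3) for $Q\mathbf x$. Let $F$ be spanned by the right singular vectors with singular value below $\|Q\|/W$. For any $z$, the component of $Q^{-1}z$ orthogonal to $F$ has norm at most $W|z|/\|Q\|$. Thus
$$\operatorname{dist}(x_i,Q^{-1}E+F)\le W\operatorname{dist}(Qx_i,E)/\|Q\|.$$
It follows that $Q^Tw$, $w_0$, $Q^{-1}E+F$ and $I$ satisfy (3) for $\mathbf x$, with $Wb$ in place of $b$.

2. There are at most $(2e\nu/(a+2))^{a+2}$ choices of $I$ and of the signs outside $I$. Fix $I$. Choose a subspace $E_I$ of dimension at most $a$ minimizing $R=\max_{i\in I}\operatorname{dist}(x_i,E_I)$. Every $w$ satisfying (3) with this $I$ has $|w|R\le b$. Decompose $x_i=x_i'+z_i$, with $x_i'\in E_I$ and $z_i\perp E_I$.

We approximate $w$ by the perceptron argument of [17]. Start from $w'=0$. While some $i\in I$ has $|\langle w-w',z_i\rangle|>1/2$, add $\pm z_i/(2R^2)$ to $w'$, with the sign of this inner product. (No step occurs if $R=0$.) Each step lowers $|w-w'|^2$ by at least $1/(4R^2)$, so there are at most $4b^2$ steps. The final $w'$ thus belongs to a list of at most $(2\nu+1)^{4b^2}$ vectors that does not depend on $w$.

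For $i\in I$, $c_i$ is the sign of $\langle w,x_i'\rangle+w_0+\langle w',z_i\rangle$. For fixed $w'$, the vectors with these coordinates lie in a space of dimension at most $a+2$. By Sauer's lemma they have at most $(e\nu/(a+2))^{a+2}$ sign patterns. ∎

### 4.3 A ladder of models

**Proposition 1.** *Let $f_n\ge0$ and $S_n\ge1$ be integers and let $W_n\ge1$, with $S_nf_n=o(n)$ and $W_n^{S_n}\le n^{1/8}$. There are a consistent inner product rule and a sequence $\beta_n\to0$ such that*
$$R_n(P)-R_n(QP)\le\frac1{2S_n}+\beta_n$$
*for every $P$ and every invertible $Q$ with at most $f_n$ singular values below $\|Q\|/W_n$. If $f_n\ge d_n$, the rule is invariant, and it is consistent for every problem, with no moment condition.*

*Proof.* **The rule.** For $1\le s\le S=S_n$, put
$$a_s=\lceil\nu/\log\nu\rceil+sf_n,\qquad b_s=n^{1/8}W_n^s.$$
Let $\mathcal C_s$ consist of the vectors obtained by applying, coordinate by coordinate, one Boolean function to $r_n$ elements of $\mathcal F_{a_s,b_s}$. Then
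$$\log\#\mathcal C_s\le2^{r_n}+r_n\log\#\mathcal F_{a_S,b_S}.$$
We have $a_S=o(n)$ and $b_S\le n^{1/4}$. By Lemma 3, we can choose $r_n\to\infty$ so slowly that this bound is at most $\nu\beta_n^2$ for all inputs, with $\beta_n\to0$. Our rule is the average over $s$ of the rules given by Lemma 2 for $\mathcal C_s$. It is an inner product rule.

**The gain.** Let $e_s$ be the quantity of Lemma 2 for $\mathcal C_s$. Lemma 3 gives $e_{s+1}(P)\le e_s(QP)$. Also $e_1\le1/2$, since $\mathcal C_1$ contains both constant vectors. Hence
$$R_n(P)\le\frac1S\sum_{s=1}^Se_s(P)+\beta_n\le\frac1{2S}+\frac1S\sum_{s=1}^{S-1}e_s(QP)+\beta_n\le\frac1{2S}+R_n(QP)+\beta_n.$$

**Consistency.** Fix a problem with $\mathbb E\|X\|_\infty<\infty$. As $L^*\le R_n(P_n)\le e_1(P_n)+\beta_n$, it suffices to show that $\limsup e_1(P_n)\le L^*$.

For an interval $T$ with distinct rational endpoints, let $\Lambda_T(x)$ be the mean of $x$ on $T$. Let $\Lambda_{T,n}(x)$ be the mean of its sampled values in $T$. The tests $\{\Lambda_T>u\}$, where $u$ is not an atom of $\Lambda_T(X)$, generate the Borel $\sigma$-field of $C[0,1]$. So, given $\delta>0$, some Boolean function of finitely many tests has risk at most $L^*+\delta$.

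Consider one of these tests and put $A=n^{1/16}$. The open intervals of radius $1/A$ centered at $u+2k/A$, for $1\le k\le\sqrt A$, are disjoint. One of their centers $u_n$ therefore satisfies
$$\mathbb P\big(|\Lambda_{T,n}(X)-u_n|<1/A\big)=O(n^{-1/32}),$$
and $u_n\to u$.

Write $A(\Lambda_{T,n}(x)-u_n)=\langle w,x^\tau\rangle+w_0$. Then $|w|\le C_TA/\sqrt d$, so $|w||X^\tau|\le C_TA\|X\|_\infty$. This exceeds $b_1$ with probability $O(n^{-1/16})$. With $E=\{0\}$, the expected number of indices violating (3) is thus $O(n^{31/32})=o(a_1)$. By Markov's inequality, the sign pattern of the test $\{\Lambda_{T,n}>u_n\}$ on $X_1,\dots,X_\nu$ belongs to $\mathcal F_{a_1,b_1}$ with probability tending to one.

The outcome of each sampled test at $X$ converges almost surely to that of the original test. Since $r_n\to\infty$, we get $\limsup e_1(P_n)\le L^*+\delta$.

**Invariance.** If $f_n\ge d_n$, one may take $E=\mathbb R^d$, and the second condition in (3) disappears. The models are then unchanged by invertible matrices. The moment assumption, which served only for that condition, is no longer needed. ∎

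In particular, consistent inner product rules exist for every sequence $d_n\to\infty$: take $f_n=0$ and $S_n=W_n=1$.

## 5 Hidden directions

### 5.1 Arbitrary rules

We use the Gaussian reverse Hölder inequality of [6], a form of Borell's reverse hypercontractivity, in the following special case. Let $Z,Z'$ be jointly Gaussian, each standard in $\mathbb R^r$, with a cross-covariance matrix of operator norm at most $\rho<1$. Then, for Borel sets $A$ and $A'$,
$$\mathbb P(Z\in A,\,Z'\in A')\ge\big(\mathbb P(Z\in A)\,\mathbb P(Z'\in A')\big)^{1/(1-\rho)}.\tag{4}$$
The next lemma combines (4) with the counting argument of [1]; for half-spaces, compare [11]. Its constant does not depend on $r$, which will allow arbitrary labellings in Theorem 2.

**Lemma 4.** *For $\alpha,p>0$, there is $c=c(\alpha,p)>0$ such that the following holds for each fixed $r$ and all large $n$. Let $P$ be the law of $(G,Y)$, with $G$ standard Gaussian in dimension $D\ge\alpha n$. Assume that some $g=g(G_1,\dots,G_r)$ satisfies*
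$$\mathbb P(g\ge p)\ge p,\qquad\mathbb P(g\le-p)\ge p,\qquad\mathbb E|\mathbb E(Y|G)-g|\le c.$$
*Then, for every rule, there is an orthogonal matrix $O$ such that $R_n(OP)$ exceeds the Bayes risk of $P$ by at least $c$.*

*Proof.* Let $V$ be a subspace of dimension $r$, and split $G=G_V+G_\perp$ along $V$. The vector $\theta=G/|G|$ is uniform on the sphere. For $0<s<1$,
$$\mathbb P(\operatorname{dist}(\theta,V)\le s)\le\mathbb E\exp\Big(\frac{|G_V|^2}4-\frac{1-s^2}{4s^2}|G_\perp|^2\Big)\le2^{D/2}s^{D-r}.$$
Define $\delta$ by $(3\delta)^\alpha=1/8$. The unit sphere of $\mathbb R^r$ has a $\delta$-net of size at most $(3/\delta)^r$. Taking $s=2\delta$, a uniformly random $r$-dimensional subspace contains a unit vector within $\delta$ of $V$ with probability at most $C_{r,\delta}(3\delta)^D$. For large $n$, this is less than $4^{-n}$.

We can therefore choose $4^n$ orthogonal matrices $O_j$, one after the other, so that the matrices $A_j$ of their first $r$ columns satisfy
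$$\|A_i^TA_j\|\le\rho:=\sqrt{1-\delta^2}\qquad(i\ne j).$$
Put $c=p^{1+2/(1-\rho)}/8$ and $g_j(x)=g(A_j^Tx)$.

The excess risk of a classifier $\phi:\mathbb R^D\to[-1,1]$ under $O_jP$ satisfies
$$\mathcal E_j(\phi)\ge\tfrac12\mathbb E\big(|g_j(G)|-\phi(G)g_j(G)\big)-c.$$
On the event $\{g_i\ge p,\ g_j\le-p\}$, the non-negative integrands for $i$ and $j$ add up to at least $2p$. By (4), $\mathcal E_i(\phi)+\mathcal E_j(\phi)\ge6c$ for $i\ne j$. So $\mathcal E_j(\phi)<3c$ for at most one $j$.

The training inputs have the same law for every $j$. Given these inputs, the rule can produce at most $2^n$ classifiers. For at least half of the indices $j$, all of them have $\mathcal E_j\ge3c$. Averaging over $j$ and over the inputs gives the result. ∎

### 5.2 Weighted votes

A **weighted vote** is a rule $\psi_n=\operatorname{sign}(w_0+\sum_{i=1}^nw_iY_i)$, with $\operatorname{sign}0=0$. The real weights may depend on all $\nu$ inputs, but not on the labels. This covers nearest neighbors, kernel rules and kernel ridge regression, when their tuning does not use the labels.

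Let $g:\mathbb R\to[-1,1]$ be Borel. A law is **$(g,N)$-hidden** if, in some orthonormal basis, its input is $(\sigma G,V)$, where:

- $\sigma>0$ and $G$ is standard Gaussian in $\mathbb R^{N+1}$;
- $V$ is independent of $(G,Y)$;
- $\mathbb E(Y|G)=g(G_1)$.

Its Bayes risk is $L_g=(1-\mathbb E|g(G_1)|)/2$. The next lemma adapts the polynomial barrier for kernel regression [9] to classification with arbitrary weights.

**Lemma 5.** *For every $\gamma>0$, there are $g$ and $c>0$ such that, for large $n$, every inner product weighted vote has risk at least $L_g+c$ on every $(g,N)$-hidden law with $N\ge n^\gamma$.*

*Proof.* Let $w=(w_1,\dots,w_n)\neq0$, and let $Y_i$ be independent signs with means in $[-1/2,1/2]$. The centered variable $\zeta=\sum w_i(Y_i-\mathbb EY_i)$ has $\mathbb E\zeta^2\ge3|w|^2/4$ and $\mathbb E\zeta^4\le C|w|^4$. By the Hölder and Paley–Zygmund inequalities, there is an absolute $c_1\in(0,1)$ such that each of $\zeta$ and $-\zeta$ exceeds $c_1|w|$ with probability at least $c_1$.

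Take an odd integer $k>2/\gamma$. Let $g(u)$ be the multiple of $e^{u^2/2}(e^{-u^2})^{(k)}$ with supremum norm $a=c_1/4$. This function is odd and has finitely many zeros. It is orthogonal to the polynomials of degree less than $k$ for the Gaussian measure.

By orthogonal invariance, the risk is unchanged if $g(G_1)$ is replaced by $g(\langle\theta,G\rangle)$, with $\theta$ uniform on the sphere and independent of the inputs. Let $G^{(1)},\dots,G^{(\nu)}$ be the copies of $G$, put $g_i=g(\langle\theta,G^{(i)}\rangle)$, and let $M=(\mathbb E_\theta\,g_ig_j)_{i,j\le n}$. Then $M_{ii}\le a^2$. For $i\ne j$, with $\theta'$ an independent copy of $\theta$, the Hermite expansion of $g$ gives
$$\mathbb EM_{ij}^2=\mathbb E_{\theta,\theta'}\Big(\mathbb E_G\,g(\langle\theta,G\rangle)g(\langle\theta',G\rangle)\Big)^2\le a^4\,\mathbb E\langle\theta,\theta'\rangle^{2k}\le C_kN^{-k}.$$
As $n^2N^{-k}\to0$, we have $\|M\|\le2a^2$ with probability tending to one.

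Fix inputs for which this holds, and suppose $w_0\ge0$; the other case is symmetric. The test mean $g_\nu$ is negative with $\theta$-probability $1/2$. If $w=0$, then $\psi_n\ge0$. Otherwise, Chebyshev's inequality gives $|\sum_{i\le n}w_ig_i|\le c_1|w|$ with $\theta$-probability at least $7/8$. For such $\theta$, the vote is positive with probability at least $c_1$.

Hence $\mathbb P(\psi_ng_\nu\le0)\ge c_1/4$ for large $n$. The excess risk is at least $\frac12\mathbb E\big(|g_\nu|\mathbf 1_{\{\psi_ng_\nu\le0\}}\big)$. This is bounded below, because $|g_\nu|$ has a fixed law with no atom at zero. ∎

### 5.3 From a fixed problem to a hidden one

Consistency constrains a rule only on fixed problems, and rules need not be continuous. We therefore connect hidden laws exactly to the samples of a single process.

**Proposition 2.** *Assume that $\Delta_n(\varepsilon)\ge16N_n$ for infinitely many $n$, where the integers $N_n\le n$ tend to infinity. Put $\ell=\lceil(m+2)/\varepsilon\rceil$. For every $g$, there are a smooth Gaussian problem with $L^*=L_g$ and, along a subsequence, $(g,N_n)$-hidden laws $P_n'$ such that every inner product rule satisfies*
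$$R_n(P_n')-R_n(P_n)\le\ell\,\Gamma_n.$$

*Proof.* **The process.** Fix a non-zero smooth function $\varphi$ with values in $[0,1]$ and support in $(0,1/2)$. We construct blocks of functions supported in $(1/2,1)$ by induction. At stage $k$, choose $n=n_k\ge4^k$, larger than the previous choices, such that:

- $\Delta_n(\varepsilon)\ge16N$, where $N=N_n$;
- $\sigma:=|\varphi^\tau|$ is positive;
- $N$ exceeds the total number of grid points and functions used at earlier stages.

Split $(1/2,1)$ into $2N$ equal cells. In each cell, place a rescaled copy of a fixed smooth bump equal to one on the middle half. Since $d\ge16N$, each sampled bump has squared norm at least $d/(16N)$. Every $u$ in the span of the bumps therefore satisfies
$$\|u\|_{C^m}\le CN^{m+1/2}d^{-1/2}|u^\tau|.$$

Require that $u$ vanish on the earlier grids, and that $u^\tau$ be orthogonal to the earlier functions sampled on the current grid $\tau$. These are at most $N$ linear constraints. We can thus choose $N$ solutions $u_{k,j}$, indexed by $d-N<j\le d$, whose sampled vectors are orthonormal.

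Put $\sigma_{k,j}=\sigma(q_j/q_1)^\ell$. As $\sigma\le\sqrt d$ and $q_j<n^{-\varepsilon}q_1$ for these indices,
$$\sum_j\sigma_{k,j}\|u_{k,j}\|_{C^m}\le CN^{m+3/2}n^{-\varepsilon\ell}\le Cn^{-1/2}\le C2^{-k}.$$
With independent standard Gaussian coefficients, the series
$$X=\xi\varphi+\sum_k\sum_j\sigma_{k,j}\xi_{k,j}u_{k,j}$$
converges almost surely in $C^m$. Given all the coefficients, draw $Y$ with mean $g(\xi)$. Since $X$ determines $\xi$, we have $L^*=L_g$.

**The chain.** Let $n=n_k$. The later blocks vanish on $\tau$. The term $\xi\varphi$, the earlier blocks and block $k$ give independent sampled vectors in mutually orthogonal subspaces. In a suitable orthonormal basis, $X^\tau$ has coordinates
$$U=\big(\sigma\xi,\ V,\ (\sigma_{k,j}\xi_{k,j})_{d-N<j\le d}\big),$$
where $V$ is independent of the other coordinates and of $Y$, jointly.

Write $Q_n=O\Sigma O'^T$, with $O,O'$ orthogonal and $\Sigma=\operatorname{diag}(q_j)$. Let $P^{(s)}$ be the law of $(O'\Sigma^{-s}U,Y)$. Then $P^{(0)}$ is an orthogonal image of $P_n$, and $Q_nP^{(s)}$ is an orthogonal image of $P^{(s-1)}$. Consequently,
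$$R_n(P^{(\ell)})-R_n(P_n)=\sum_{s=1}^\ell\big(R_n(P^{(s)})-R_n(Q_nP^{(s)})\big)\le\ell\,\Gamma_n.$$
The first coordinate and the last $N$ coordinates of $\Sigma^{-\ell}U$ all have standard deviation $\sigma q_1^{-\ell}$. So $P_n'=P^{(\ell)}$ is $(g,N)$-hidden. ∎

## 6 Putting the results together

### 6.1 The criterion

**Theorem 1.** *Under Assumption 1, a sequence of invertible matrices $(Q_n)$ is dispensable if and only if*
$$\Delta_n(\varepsilon)=o(n)\quad\text{for every }\varepsilon>0.$$
*More precisely, let $\varepsilon,\alpha\in(0,1]$.*

1. *If $\Delta_n(\varepsilon)=o(n)$, some consistent inner product rule has $\limsup\Gamma_n\le8\varepsilon$.*
2. *If $\Delta_n(\varepsilon)\ge\alpha n$ infinitely often, every inner product rule that is consistent for all smooth Gaussian problems has $\limsup\Gamma_n\ge c\,\varepsilon$, where $c>0$ depends only on $\alpha$ and $m$.*

*Proof.* Part 1 is trivial for $\varepsilon>1/8$. Otherwise, apply Proposition 1 with $f_n=\Delta_n(\varepsilon)$, $W_n=n^\varepsilon$ and $S_n=\lfloor1/(8\varepsilon)\rfloor\ge1/(16\varepsilon)$.

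For part 2, apply Proposition 2 with $g=\operatorname{sign}$ and $N=\lfloor\alpha n/16\rfloor$. By consistency, $R_n(P_n)\to0$. On the hidden law $P_n'$, averaging the rule over the independent coordinates $V$ gives an inner product rule in dimension $N+1\ge\alpha n/16$. Lemma 4, with $r=1$ and $p=1/2$, yields $R_n(P_n')\ge c(\alpha/16,1/2)$. It remains to use $\ell\le(m+3)/\varepsilon$.

Part 2 shows that the criterion is necessary. If it holds, choose integers $k_n\to\infty$ so slowly that $\Delta_n(1/(8k_n))\le n/k_n^2$ for large $n$. Proposition 1 with $f_n=\Delta_n(1/(8k_n))$, $W_n=n^{1/(8k_n)}$ and $S_n=k_n$ gives $\Gamma_n\to0$. ∎

The gain in part 2 occurs on Gaussian data whose classes are separated by a hyperplane. Applied to $Q_n^{-1}$, the theorem also tells when a preprocessing must harm every consistent inner product rule on some distribution.

**Corollary 1.** *The spline derivative is dispensable if and only if, along every subsequence on which $d/n$ is bounded away from zero,*
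$$\frac{\log d}{\log n}\to1\quad\text{and}\quad\frac{\log J}{\log n}\to1.$$
*In particular:*

1. *For $\lambda\asymp d^{-2m/(2m+1)}$, it is dispensable exactly when $d=o(n)$.*
2. *For $\lambda=0$, it is dispensable exactly when $d\le n^{1+o(1)}$.*

*Proof.* By Theorem 1 and Lemma 1, dispensability means that $K_n(\delta)=o(n)$ for all $\delta>0$.

Assume this, and let $d\ge\alpha n$ along a subsequence. For large $n$ in it, the small indices force $Jn^{-\delta}\le n$, and the large ones force $Jn^\delta\ge d/2$. Hence
$$\alpha n^{1-\delta}/2\le J\le d\le2n^{1+2\delta},$$
which gives both limits.

Conversely, suppose that $K_n(\delta)\ge\alpha n$ along a subsequence. Then $d\ge\alpha n$ there. The two limits would give $Jn^\delta>d$ and $Jn^{-\delta}=o(n)$, a contradiction.

In case 1, $J\asymp d^{1/(2m+1)}$, so the two limits are incompatible. In case 2, $J=d$. ∎

### 6.2 All preprocessings at once

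**Theorem 2.**

1. *If $d=o(n)$, some invariant rule is consistent for every problem.*
2. *Otherwise, let $X$ be any centered continuous Gaussian process with non-singular sampled covariances. Let $Y$ be any label for which $\eta$ takes both signs with positive probability. Then every rule satisfies*
$$\limsup_n\ \sup_{Q\text{ invertible}}R_n(QP_n)>L^*.$$
*In particular, no invariant rule is consistent for this problem.*

*Proof.* Part 1 is Proposition 1 with $f_n=d_n$ and $S_n=W_n=1$.

For part 2, work along a subsequence with $d\ge\alpha n$. Choose $p>0$ such that $\{\eta\ge2p\}$ and $\{\eta\le-2p\}$ both have probability at least $2p$. Let $c=c(\alpha,p)$ be given by Lemma 4.

There are a standard Gaussian vector $Z\in\mathbb R^r$, linear in finitely many values of $X$, and a continuous $g:\mathbb R^r\to[-1,1]$ such that
$$\mathbb E|\eta-g(Z)|<\min(c,p^2).$$
By Markov's inequality, $\{g(Z)\ge p\}$ and $\{g(Z)\le-p\}$ both have probability at least $p$.

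Move the evaluation points to the nearest grid points and normalize the covariance. For large $n$, this gives standard Gaussian vectors $Z_n$, linear in $X^\tau$, with $Z_n\to Z$ in $L^2$. Complete $Z_n$ into a standard Gaussian vector $G=T_nX^\tau$, with $T_n$ invertible. For large $n$,
$$\mathbb E|\mathbb E(Y|G)-g(Z_n)|\le\mathbb E|\eta-g(Z_n)|\le c.$$
The sampled Bayes risk is at least $L^*$, so Lemma 4 gives an orthogonal $O$ with $R_n(OT_nP_n)\ge L^*+c$. ∎

### 6.3 Restricted classes of rules

The rule of Proposition 1 sums over a very large model, and we do not claim that it can be computed efficiently. Weighted votes need derivatives on much smaller grids.

**Theorem 3.**

1. *If $d=n^{o(1)}$, there is an invariant weighted vote, computable with polynomially many arithmetic operations, that is consistent for every problem with $\mathbb Ee^{t\|X\|_\infty}<\infty$ for some $t>0$.*
2. *Otherwise, for any $\lambda_n\in[0,1]$, every inner product weighted vote that is consistent for all smooth Gaussian problems has $\limsup\Gamma_n>0$ for the spline derivative.*

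Gaussian processes have the moment required in part 1, so the threshold is exact.

*Proof.* 1. Choose $k_n\to\infty$ with $(d+1)^{k_n}\le\sqrt n$. Let $\Pi$ be the orthogonal projector of $\mathbb R^\nu$ onto the vectors $(h(x_i))_{i\le\nu}$, where $h$ is a polynomial of degree at most $k_n$. It has rank at most $\sqrt n$, it is computable with polynomially many operations, and it is unchanged by invertible matrices.

Use the sign of $V=\sum_{i\le n}\Pi_{\nu i}Y_i$, a least squares prediction of the kind studied in [8]. We have
$$Y_\nu-V=((I-\Pi)\mathbf Y)_\nu+\Pi_{\nu\nu}Y_\nu.$$
Exchangeability and $\Pi_{\nu\nu}^2\le\Pi_{\nu\nu}$ then give
$$\|Y_\nu-V\|_{L^2}\le\inf_{\deg h\le k_n}\|Y-h(X^\tau)\|_{L^2}+n^{-1/4}.$$

Under the exponential moment, polynomials in finitely many values of $X$ are dense in $L^2$ of the law of $X$. By dominated convergence, the evaluation points may be moved to the grid. So the right side tends to $\|Y-\eta\|_{L^2}$. It follows that $\mathbb E(V-\eta(X_\nu))^2\to0$, and hence $R_n(P_n)\to L^*$.

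2. Let $d\ge n^\gamma$ infinitely often, with $0<\gamma\le1$. For large such $n$, we have $K_n(\gamma/4)\ge n^{\gamma/4}-1$: count the small indices if $J\ge n^{\gamma/2}$, and the large ones otherwise. By Lemma 1, $\Delta_n(\gamma/8)\ge16\lceil n^{\gamma/8}\rceil$. Apply Proposition 2 with the function $g$ that Lemma 5 provides for the exponent $\gamma/8$. ∎

For general polynomial time rules we obtain only a reduction, which concerns invariant rules. A *$k$-junta* is a Boolean function depending on $k$ of its variables.

**Proposition 3.** *Assume that $d\ge n^\gamma$ infinitely often, for some $\gamma>0$. Let an invariant rule be consistent for all problems with uniformly bounded curves. Run it on uniform examples from $\{-1,1\}^{\lceil d/2\rceil}$, padded with zeros and labelled by a $k$-junta. Along one subsequence with $d\ge n^\gamma$, its worst risk over $k$-juntas tends to zero for every fixed $k$.*

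*Proof.* We build linearly independent smooth functions $u_1,u_2,\dots$ in stages. At each stage, choose $n$ with $d\ge n^\gamma$ so large that the earlier functions have independent sampled vectors, and that there are fewer than $d/2$ earlier functions and grid points in total. Add functions vanishing on the earlier grids until there are $\lceil d/2\rceil$ independent sampled vectors. Scale them so that $\|u_j\|_\infty\le2^{-j}$.

Let $X=\sum\xi_ju_j$, with independent uniform signs $\xi_j$, and let $Y=F(\xi_1,\dots,\xi_k)$. Then $L^*=0$. At each stage, $X^\tau$ is the image of $(\xi_1,\dots,\xi_{\lceil d/2\rceil},0,\dots,0)$ under an invertible matrix. By invariance, $R_n(P_n)$ is the risk on the junta $F$, wherever its variables are placed. For fixed $k$ there are finitely many $F$, and the risk tends to zero for each. ∎

A polynomial time rule of this kind would thus learn $k$-juntas in these dimensions in time $d^C$, with $C$ independent of $k$. The best exponent known to us is about $0.6k$ [16].

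These results locate the benefit that an unchanged Bayes risk leaves unexplained. For inner product rules, an invertible preprocessing is indispensable exactly when it damps, by a power of $n$, a number of directions at least proportional to the number of labelled curves, for infinitely many $n$. By (2), the spline derivative can do so in two ways: differentiation damps the frequencies well below $J$, and smoothing damps those well above it.

## References

[1] G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86:377–389, 1991.

[2] G. Biau, F. Bunea, and M. Wegkamp. Functional classification in Hilbert spaces. *IEEE Transactions on Information Theory*, 51:2163–2172, 2005.

[3] G. Biau, L. Devroye, V. Dujmović, and A. Krzyżak. An affine invariant k-nearest neighbor regression estimate. *Journal of Multivariate Analysis*, 112:24–34, 2012.

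[4] R. Carroll, A. Delaigle, and P. Hall. Unexpected properties of bandwidth choice when smoothing discrete data for constructing a functional data classifier. *Annals of Statistics*, 41:2739–2767, 2013.

[5] O. Catoni. *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics, 2007.

[6] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689, 2015.

[7] F. Ferraty and P. Vieu. *Nonparametric Functional Data Analysis*. Springer, 2006.

[8] J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64:76–102, 2002.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49:1029–1054, 2021.

[10] Z. Li, Y. Zhang, and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? In *ICLR*, 2021.

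[11] P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6:1556–1559, 1995.

[12] A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. In *ICML*, 2004.

[13] F. Rossi and N. Villa. Consistency of derivative based functional classifiers on sampled data. In *ESANN*, 2008.

[14] F. Rossi and N. Villa-Vialaneix. Consistency of functional learning methods based on derivatives. *Pattern Recognition Letters*, 32:1197–1209, 2011.

[15] F. Utreras. Convergence rates for multivariate smoothing spline functions. *Journal of Approximation Theory*, 52:1–27, 1988.

[16] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.

[17] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.

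[18] Minimax-optimal transformer classification for functional data with a dense-sparse phase transition. arXiv:2612.09337, 2026.
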